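\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\K}{\mathcal K}
\newcommand{\Z}{\mathcal Z}
\newcommand{\C}{\mathcal C}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\gap}{gap}

\begin{document}

\title{A sequence-form differentiable path-following method for selecting Mertens-stable sets in finite extensive-form games with perfect recall}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Differentiable paths in the sequence form are known to lead to normal-form perfect and normal-form proper equilibria of $n$-player extensive-form games. Both refinements admit outcomes that are not strategically stable. We show that a path of the same kind can lead to a stable set. Given a finite game with perfect recall and a positive realization plan, we construct a logarithmic-barrier artificial game whose equilibrium system is smooth and whose number of unknowns is linear in the number of sequences. As an additional variable decreases, the system passes through a list of small perturbations that does not depend on the payoffs. For almost every value of a regularizing vector, a smooth solution path starts from the given plan, and its limit points are exactly the realization plans of a Mertens-stable set. This holds for all payoffs. For generic payoffs, the outcome along the path converges to a stable outcome. A variant with constant trembles leads to a connected set containing a Kohlberg--Mertens stable set, and another locates proper equilibria within a Mertens-stable set. The lists are very long, and we prove convergence without any claim of efficiency.
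\end{abstract}

\section{Introduction}

Extensive-form games describe strategic interactions that unfold over time, and they often have Nash equilibria that rest on implausible behavior off the equilibrium path. Selten~\cite{Selten} required an equilibrium to survive some sequence of small trembles, which gives perfect equilibrium. Myerson~\cite{Myerson} also required costlier mistakes to be much less likely, which gives proper equilibrium. Kohlberg and Mertens~\cite{KM} argued that a solution should survive all small trembles and must therefore be a set of equilibria. Mertens~\cite{M89,M91} then gave a topological definition of stability. A Mertens-stable set is connected, consists of normal-form perfect equilibria, contains a proper equilibrium and a Kohlberg--Mertens stable set, and satisfies forward induction. This paper concerns the selection of such a set by path following.

For extensive-form games, path-following methods work in the sequence form of von Stengel~\cite{vS}, since the normal form can be exponentially large. For two players, von Stengel, van den Elzen and Talman~\cite{vSET} obtained a piecewise linear path to a normal-form perfect equilibrium. For $n$ players, Govindan and Wilson~\cite{GW02} gave a path to Nash equilibria of perturbed games. Our starting point is the work of Hou, Cao, Dang and Wang~\cite{HCDW}. They characterized normal-form perfection in the sequence form and proved that a logarithmic-barrier game defines a smooth path from any positive realization plan to a normal-form perfect equilibrium. A logistic version appears in~\cite{HCDW26}. Hou, Cao and Dang~\cite{HCD} and Zhang et al.~\cite{Zhang} independently characterized normal-form properness in the sequence form. The former also constructed smooth paths to proper equilibria, and the latter determined the complexity of computing them.

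Less is known about stable sets. They can in principle be found by semi-algebraic methods applied to the graph of perturbed equilibria, and Jansen and Vermeulen~\cite{JV} gave a procedure for finding the Kohlberg--Mertens stable sets of a bimatrix game. Pahl~\cite{Pahl} showed how to compute the index of a given component from extensive-form data. The closest path-following result is due to Wilson~\cite{Wilson}. His algorithm for two-player games finds a \emph{simply stable} set, which survives perturbations that favor one pure strategy at a time. We know of no earlier path-following method that is guaranteed to select a stable set, in either the Kohlberg--Mertens or the Mertens sense.

Our objective is to strengthen the path theorem of~\cite{HCDW} from perfection to Mertens stability, under the same assumptions on the game. The graph of equilibria over small positive trembles has finitely many connected components, which we call branches. We send a single path through a list of perturbations and prove that it eventually stays near one branch. We then show that every branch of degree zero is blocked by some perturbation in the list. It follows that the path selects a branch of nonzero degree. Our main result, Theorem~\ref{thm:main}, states that the limit points of the path are exactly the realization plans of a Mertens-stable set. Theorem~\ref{thm:km} obtains Kohlberg--Mertens stability from a simpler list. Theorem~\ref{thm:proper} produces proper equilibria, as in~\cite{HCD}, with the additional guarantee that they lie in a Mertens-stable set. The price is a very long path: the number of perturbations in each stage of the list is doubly exponential in the dimension for Theorems~\ref{thm:main} and~\ref{thm:proper}, and exponential for Theorem~\ref{thm:km}.

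Several ingredients come from earlier work. Continuing one path through several perturbations is Wilson's idea~\cite{Wilson}. A barrier that vanishes much faster than the trembles is used in~\cite{HCDW}, and widely separated scales are used in~\cite{EHMS}. The removal of fixed points of total index zero goes back to Hopf and O'Neill~\cite{ONeill} and was applied to games in~\cite{GW05}. The passage from nonzero degree to stability follows~\cite{M89,DR}. Our main technical contribution is Lemma~\ref{lem:block}, which carries out this removal uniformly over all small scales, so that a list fixed without knowledge of the payoffs suffices.

Section~\ref{sec:pre} gives the definitions. Section~\ref{sec:char} derives sequence-form criteria for stability. Section~\ref{sec:path} constructs the path and proves the main theorem. Section~\ref{sec:var} treats the two variants, Section~\ref{sec:ex} gives an example, and Section~\ref{sec:con} concludes.

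\section{Preliminaries}\label{sec:pre}

Throughout, $\Gamma$ is a finite extensive-form game with perfect recall, possibly with chance moves. Its normal form is reduced, in the sense that a pure strategy specifies actions only at information sets not excluded by its own earlier actions. Table~\ref{tab} lists the notation, which largely follows~\cite{HCDW}.

\begin{table}[ht]
\centering
\caption{Notation}\label{tab}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$N=\{1,\dots,n\}$ & Players\\
$S^i$, $\Xi$ & Pure strategies of player $i$; mixed strategy profiles\\
$\mathcal I_i$, $A(I)$ & Information sets of player $i$; actions at $I$\\
$W^i$ & Sequences of player $i$, including $\emptyset$\\
$\varpi_I$, $\varpi_Ia$ & Sequence leading to $I$; its extension by $a$\\
$m_0$, $n_0$ & Total numbers of information sets and actions of the players\\
$\Lambda$, $\inte\Lambda$ & Realization plan profiles; positive ones\\
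$d=n_0-m_0$, $D=2d+n$ & Dimension of $\Lambda$; number of unknowns besides $t$\\
\bottomrule
\end{tabular}
\end{table}

Let $\K$ be the linear space of vectors $\gamma=(\gamma^i(\varpi):i\in N,\varpi\in W^i)$ satisfying
\[
\sum_{a\in A(I)}\gamma^i(\varpi_Ia)=\gamma^i(\varpi_I),\qquad i\in N,\ I\in\mathcal I_i .
\]
Let $\A$ and $\A_0$ be the subsets on which every $\gamma^i(\emptyset)$ equals $1$ and $0$, respectively. Then $\Lambda=\{\gamma\in\A:\gamma\ge0\}$. Vector inequalities, weak or strict, hold in every coordinate. We exclude the trivial case $d=0$, and we identify both $\A\times\K$ and $\A_0\times\K$ isometrically with $\R^D$. The payoff of player $i$ is $g^i(\gamma)=\sum_\varpi\gamma^i(\varpi)g^i(\varpi,\gamma^{-i})$, where $g^i(\varpi,\cdot)$ is multilinear.

A \emph{normal-form tremble} is a vector $\zeta=(\zeta^i(s^i))\ge0$. Put $\bar\zeta^i=\sum_{s^i}\zeta^i(s^i)$ and $P_\varepsilon=\{\zeta\ge0:\bar\zeta^i\le\varepsilon\text{ for all }i\}$. For $\zeta\in P_{1/2}$, the game $\Gamma(\zeta)$ assigns to $\sigma\in\Xi$ the payoffs that $\Gamma$ assigns to $((1-\bar\zeta^i)\sigma^i+\zeta^i)_{i\in N}$. Let $\mathcal E$ be the set of pairs $(\zeta,\sigma)$ such that $\sigma$ is a Nash equilibrium of $\Gamma(\zeta)$. For $E\subseteq\mathcal E$, let $E_\varepsilon$ and $\partial E_\varepsilon$ be the parts of $E$ over $P_\varepsilon$ and $\partial P_\varepsilon$.

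\begin{definition}
A profile is a \emph{normal-form perfect equilibrium} if it is a limit of equilibria of games $\Gamma(\zeta)$ with $\zeta>0$ and $\zeta\to0$. It is a \emph{normal-form proper equilibrium} if it is a limit, along a sequence $\varepsilon\to0$, of totally mixed profiles $\sigma$ in which $\sigma^i(s^i)\le\varepsilon\sigma^i(\tilde s^i)$ whenever $s^i$ earns less than $\tilde s^i$ against $\sigma^{-i}$.
\end{definition}

\begin{definition}[\cite{KM}]
A closed set of Nash equilibria has \emph{property (S)} if each of its neighborhoods contains an equilibrium of $\Gamma(\zeta)$ for every sufficiently small $\zeta>0$. A minimal such set is \emph{Kohlberg--Mertens stable}.
\end{definition}

By compactness and Zorn's lemma, every set with property (S) contains a minimal one. We state Mertens's conditions in the form used in~\cite{GW08}.

\begin{definition}[\cite{M89,M91}]\label{def:mertens}
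A set $\Sigma\subseteq\Xi$ is \emph{Mertens-stable} if $\{0\}\times\Sigma=E_0$ for a closed semi-algebraic set $E\subseteq\mathcal E$ with the following properties.
\begin{itemize}
\item \emph{Connexity.} For every neighborhood $V$ of $E_0$ in $E$, the set $V\setminus\partial E_{1/2}$ has a connected component whose closure is a neighborhood of $E_0$ in $E$.
\item \emph{Essentiality.} For all small $\varepsilon>0$, the projection induces a nonzero map $H^*(P_\varepsilon,\partial P_\varepsilon)\to H^*(E_\varepsilon,\partial E_\varepsilon)$ in rational cohomology.
\end{itemize}
\end{definition}

Mertens also admits other coefficients and Hausdorff limits of such sets, which only enlarges the class.

We use standard facts from real algebraic geometry~\cite{BCR}. Sets and functions defined from semi-algebraic data by first-order formulas are semi-algebraic. A semi-algebraic set has finitely many connected components, each semi-algebraic and path-connected. We also need Hardt's theorem~\cite[Theorem 9.3.2]{BCR}.

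\begin{theorem}[Hardt]\label{thm:hardt}
Let $Y\to\Theta$ be a continuous semi-algebraic map with fibers $Y_\theta$, and let finitely many semi-algebraic subsets of $Y$ be given. Then $\Theta$ has a finite partition into semi-algebraic pieces with the following property. For each piece there are a point $\theta^\circ$ of the piece and homeomorphisms $h_\theta:Y_\theta\to Y_{\theta^\circ}$ that preserve membership in each given subset and together form a semi-algebraic trivialization over the piece.
\end{theorem}

\section{Sequence-Form Criteria for Stability}\label{sec:char}

This section transfers trembles to the sequence form and gives conditions for stability that involve only realization plans.

\subsection{Mixed Strategies, Trembles and Realization Plans}

Let $\gamma(\cdot)$ be the linear map that assigns to each sequence the total weight of the pure strategies consistent with it. It maps $\Xi$ onto $\Lambda$ and normal-form trembles into $\K$. For $\eta\in\K$ and $x\in\A$, put
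\[
\bar\eta=\max_i\eta^i(\emptyset),\qquad y^i(x,\eta)=(1-\eta^i(\emptyset))x^i+\eta^i .
\]
If $\eta\ge0$ and $\bar\eta\le1/2$, let $\Gamma_s(\eta)$ be the game in which $x\in\Lambda$ yields the payoffs $g^i(y(x,\eta))$. For $x\in\Lambda$, let $\sigma(x)$ give $s^i$ the probability
\[
\prod_I\frac{x^i(\varpi_Is^i(I))}{x^i(\varpi_I)},
\]
where $I$ ranges over the information sets at which $s^i$ is defined. The product is zero if a denominator vanishes. The following facts are standard; compare~\cite{vSET,HCDW}.

\begin{lemma}\label{lem:lift}
(i) The map $\sigma(\cdot):\Lambda\to\Xi$ is continuous and $\gamma(\sigma(x))=x$. Every positive $\eta\in\K$ equals $\gamma(\zeta(\eta))$ for a positive $\zeta(\eta)$ depending continuously on $\eta$.

(ii) If $x_l\to\gamma(\sigma)$ in $\Lambda$, where $\sigma\in\Xi$, then there are $\sigma_l\to\sigma$ in $\Xi$ with $\gamma(\sigma_l)=x_l$.

(iii) A profile $\sigma$ is an equilibrium of $\Gamma(\zeta)$ if and only if $\gamma(\sigma)$ is an equilibrium of $\Gamma_s(\gamma(\zeta))$.
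\end{lemma}

\begin{proof}
On $\inte\Lambda$, $\sigma(x)$ is the mixed strategy profile induced by the behavior strategies of $x$, so $\gamma(\sigma(x))=x$. The product is at most each of its denominators, and hence tends to zero when one of them does. This gives continuity on $\Lambda$, and the identity extends. Taking $\zeta^i(\eta)=\eta^i(\emptyset)\,\sigma^i(\eta^i/\eta^i(\emptyset))$ completes (i).

By Hoffman's error bound~\cite{Hoffman}, the distance from $\sigma$ to the nonempty polytope $\{\sigma'\in\Xi:\gamma(\sigma')=x_l\}$ is $O(\|x_l-\gamma(\sigma)\|)$. This gives (ii). For (iii), the perturbed mixed profile has realization plan $y(\gamma(\sigma),\gamma(\zeta))$, and payoffs depend only on realization plans.
\end{proof}

\subsection{Branches and Stable Sets}

Let $G(x,\eta)$ be the orthogonal projection onto $\A_0$ of the vector $(g^i(\varpi,y^{-i}(x,\eta)))_{i,\varpi}$. It is a polynomial map. A plan $x\in\Lambda$ is an equilibrium of $\Gamma_s(\eta)$ exactly when the nonnegative function
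\[
\gap(x,\eta)=\max_{x'\in\Lambda}\langle x'-x,G(x,\eta)\rangle
\]
vanishes. Equivalently, $x=\Pi(x+G(x,\eta))$, where $\Pi:\A\to\Lambda$ is the nearest-point map. Using the coordinates of~\cite{KM,GPS}, we define for $z=(v,\eta)\in\A\times\K$
\[
f(z)=v-\Pi(v)-G(\Pi(v),\eta)\in\A_0,\qquad F(z)=(f(z),\eta).
\]
These maps are continuous and semi-algebraic. The equilibria $x$ of $\Gamma_s(\eta)$ correspond to the zeros $v$ of $f(\cdot,\eta)$ through the mutually inverse maps $v=x+G(x,\eta)$ and $x=\Pi(v)$.

Apply Theorem~\ref{thm:hardt} to the function $\bar\eta$ on $\{f=0,\ \eta>0\}$. It is trivial over some interval $(0,\varepsilon_0)$ with $\varepsilon_0\le1/2$. Define the bounded set
\[
\Z=\{(v,\eta):f(v,\eta)=0,\ \eta>0,\ \bar\eta<\varepsilon_0\}.
\]
We call its components $\Z^1,\dots,\Z^J$ the \emph{branches}. By triviality,
\begin{equation}\label{eq:conn}
\Z^j(\varepsilon):=\Z^j\cap\{\bar\eta<\varepsilon\}\ \text{ is nonempty and connected for }0<\varepsilon\le\varepsilon_0 .
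\end{equation}
Let $L^j\subseteq\Lambda$ be the set of limits of $\Pi(v)$ along sequences in $\Z^j$ with $\eta\to0$. The sets
\[
U^j=\{z\in\R^D:\dist(z,\Z^j)<\dist(z,\Z^l)\text{ for all }l\ne j\}
\]
are open, semi-algebraic and disjoint. Since each branch is closed in $\Z$, we have $U^j\cap\Z=\Z^j$.

For $\eta>0$ with $\bar\eta<\varepsilon_0$, the map $f(\cdot,\eta)$ has a compact zero set in $\{v:(v,\eta)\in U^j\}$. Let $\deg_j$ be its Brouwer degree there. The part of $\Z^j$ over a segment of such trembles is compact, so $\deg_j$ is independent of $\eta$ by homotopy invariance.

Part (i) of the next theorem restates the characterization in~\cite{HCDW}. Preimages under $\gamma$ are taken in $\Xi$.

\begin{theorem}\label{thm:char}
(i) A profile $\sigma$ is normal-form perfect if and only if $\gamma(\sigma)\in\bigcup_jL^j$.

(ii) Let $X\subseteq\Lambda$ be a closed set of Nash equilibria. Then $\gamma^{-1}(X)$ has property (S) if and only if every neighborhood of $X$ contains an equilibrium of $\Gamma_s(\eta)$ for all sufficiently small $\eta>0$.

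(iii) If $\deg_j\ne0$, then $\gamma^{-1}(L^j)$ is Mertens-stable.
\end{theorem}

\begin{proof}
In (i) and (ii), apply $\gamma$ and Lemma~\ref{lem:lift}(iii) to pass from the normal form to the sequence form. In the other direction, lift trembles by $\zeta(\cdot)$, and lift equilibria by Lemma~\ref{lem:lift}(ii) in (i) and by the uniformly continuous map $\sigma(\cdot)$ in (ii).

For (iii), let $\widehat E(\varepsilon)$ consist of the pairs $(\zeta,\sigma)\in\mathcal E$ such that $\zeta\in\inte P_\varepsilon$ and the equilibrium $\gamma(\sigma)$ of $\Gamma_s(\gamma(\zeta))$ corresponds to a point of $\Z^j$. The natural map $\widehat E(\varepsilon)\to\Z^j(\varepsilon)$ has convex fibers and the continuous section $(v,\eta)\mapsto(\zeta(\eta),\sigma(\Pi(v)))$. By \eqref{eq:conn}, $\widehat E(\varepsilon)$ is connected.

Let $E$ be the closure of $\widehat E(\varepsilon_0)$. It is a compact semi-algebraic subset of $\mathcal E$, and Lemma~\ref{lem:lift} gives $E_0=\{0\}\times\gamma^{-1}(L^j)$. Let $V$ be a neighborhood of $E_0$ in $E$. For small $\varepsilon$, the set $V\setminus\partial E_{1/2}$ contains the connected set $\widehat E(\varepsilon)$. The closure of $\widehat E(\varepsilon)$ contains every point of $E$ with $\max_i\bar\zeta^i<\varepsilon$. This proves connexity. Essentiality is proved in Appendix~\ref{app:ess}.
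\end{proof}

\section{A Logarithmic-Barrier Path through Scheduled Perturbations}\label{sec:path}

We now construct a path that selects a branch of nonzero degree. Branches and degrees appear only in the analysis; the equations of the path do not use them.

\subsection{The Artificial Game and Its Limiting Equilibria}

Fix $\gamma^0\in\inte\Lambda$ and a nondecreasing $C^\infty$ function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Constants in $O(\cdot)$ depend only on $\Gamma$, $\gamma^0$ and $\chi$. For $k\ge2$, put
\[
\varepsilon_k=2^{-k},\quad\delta_k=2^{-k^2},\quad\kappa_k=2^{-k^3},\quad c_k=2^{-k^4},\qquad\theta_k=(\varepsilon_k,\delta_k,\kappa_k).
\]
The first two numbers bound the trembles from above and below, the third bounds a payoff bonus, and the fourth is the weight of the barrier.

\begin{lemma}\label{lem:scale}
Let $\varphi$ be a real semi-algebraic function of the first $l\le3$ coordinates of $\theta$. There is a constant $K$ such that, for all large $k$ at which $\varphi(\theta_k)$ is defined and nonzero, $|\varphi(\theta_k)|\ge2^{-Kk^l}$.
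\end{lemma}

\begin{proof}
The graph of $\varphi$ has empty interior, so a nonzero polynomial vanishes on it. After dividing by a power of the last variable, we obtain $Q_0(\theta)+\varphi(\theta)Q_1(\theta,\varphi(\theta))=0$ wherever $\varphi\ne0$, with polynomials $Q_0\ne0$ and $Q_1$. Thus $|Q_0(\theta_k)|$ is at most a constant times $|\varphi(\theta_k)|$ when $0<|\varphi(\theta_k)|\le1$. A monomial takes at $\theta_k$ the value $2^{-(e_1k+\dots+e_lk^l)}$. The ratio of two distinct monomials therefore tends to $0$ or $\infty$. Hence one monomial of $Q_0$ dominates, and the bound follows.
\end{proof}

For $\theta=(\varepsilon,\delta,\kappa)$, define the compact convex sets
\[
\Delta(\varepsilon,\delta)=\{\eta\in\K:\eta\ge\delta\gamma^0,\ \bar\eta\le\varepsilon\},\qquad
\C_\theta=\{p\in\A_0:\|p\|\le\kappa\}\times\Delta(\varepsilon,\delta).
\]

\begin{definition}
A \emph{test of stage $k$} is a $C^\infty$ map $(p,q):\inte\Lambda\times\K\to\C_{\theta_k}$. Its \emph{weight} is $c_k$. A \emph{schedule} is a sequence $T_2,T_3,\dots$ formed by concatenating finite nonempty lists of tests of stages $2,3,\dots$. The \emph{level} of $T_m$ is $t=1/m$.
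\end{definition}

A test prescribes a bonus $p$ and a tremble $q$, both of which may depend on the current state. Given a schedule, let $T_1\equiv(0,\gamma^0/2)$, with weight $1$. For $1/(m+1)\le t\le1/m$, define
\[
T(x,\eta,t)=(p,q)(x,\eta,t)=\bigl(1-\chi(1/t-m)\bigr)T_m(x,\eta)+\chi(1/t-m)T_{m+1}(x,\eta).
\]
Let $c(t)$ interpolate the weights in the same way, and put $\omega(t)=\chi(1/t-1)$ and $\beta(t)=(1-t)c(t)$. All these functions are $C^\infty$ for $t\in(0,1]$.

The barrier is $b(x)=\sum_ib^i(x^i)$, where $b^i(x^i)=\sum_\varpi\bigl(x^i(\varpi)-\gamma^{0i}(\varpi)\ln x^i(\varpi)\bigr)$. Write $\nabla b(x)\in\A_0$ for its gradient along $\A$. For $x\in\inte\Lambda$ and $x'\in\Lambda$, summing over all coordinates gives
\begin{equation}\label{eq:bar}
\langle\nabla b(x),x'-x\rangle=\sum\bigl(x'-x-\gamma^0x'/x+\gamma^0\bigr)\le2(n_0+n).
\end{equation}

Let $\alpha=(\alpha_1,\alpha_2)\in\A_0\times\K$ with $\|\alpha\|\le1$. In the artificial game at $t$, player $i$ responds to $(\hat x,\hat\eta)$ by maximizing the strictly concave function
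\[
\bigl\langle x^i,\ \omega(t)G^i(\hat x,\hat\eta)+p^i(\hat x,\hat\eta,t)+\beta(t)\alpha_1^i\bigr\rangle-c(t)b^i(x^i)
\]
over positive realization plans, and the tremble is set to $q(\hat x,\hat\eta,t)+\beta(t)\alpha_2$. The equilibrium system consists of $D$ equations in $(x,\eta,t)\in\inte\Lambda\times\K\times(0,1]$:
\begin{equation}\label{eq:sys}
\begin{aligned}
\omega(t)G(x,\eta)+p(x,\eta,t)+\beta(t)\alpha_1-c(t)\nabla b(x)&=0,\\
q(x,\eta,t)+\beta(t)\alpha_2-\eta&=0.
\end{aligned}
\end{equation}
A solution is \emph{of stage $k$} if $1/(m+1)\le t\le1/m$ for some $T_m$ of stage $k$; in that case $\omega(t)=1$. To each solution we attach the point
\[
z=(v,\eta),\qquad v=x+c(t)\nabla b(x).
\]
The first equation gives $v=x+\omega G+p+\beta\alpha_1$. Hence $\|z\|\le R$ for a constant $R$ independent of the schedule and of $\alpha$.

\begin{lemma}\label{lem:lock}
For all large $k$, uniformly in the schedule and in $\alpha$, every solution of stage $k$ satisfies
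\begin{equation}\label{eq:approx}
\|x-\Pi(v)\|=O(\sqrt{c_k}),\qquad\|F(z)-T(x,\eta,t)\|=O(\sqrt{c_k}).
\end{equation}
Moreover, $z\in U^j$ and $\dist(z,\Z^j)<\delta_{k+1}$ for some $j$. If $p(x,\eta,t)=0$, then $\gap(x,\eta)=O(c_k)$.
\end{lemma}

\begin{proof}
Let $x'=\Pi(v)$. Since $\langle v-x',x-x'\rangle\le0$, inequality \eqref{eq:bar} yields
\[
\|x-x'\|^2\le\langle v-x,x'-x\rangle\le2(n_0+n)c_k .
\]
The system says that $(v-x-G(x,\eta),\eta)=T+\beta\alpha$. As $G$ is Lipschitz on bounded sets and $\beta\le c_k$, we obtain \eqref{eq:approx}. If $p=0$, then $G=c\nabla b-\beta\alpha_1$, and \eqref{eq:bar} bounds the gap.

For large $k$ it follows that $\|f(z)\|\le2\kappa_k$, $\eta\ge\delta_{k+1}\gamma^0/2$ and $\bar\eta\le2\varepsilon_k\le\varepsilon_0/2$. For $\delta>0$, let $\varphi(\delta)$ be the minimum of $\|f\|$ on the compact set
\[
\bigl\{\|z\|\le R,\ \eta\ge\delta\gamma^0/2,\ \bar\eta\le\varepsilon_0/2\bigr\}\setminus\Bigl\{z\in\textstyle\bigcup_jU^j:\dist(z,\Z)<\delta\Bigr\},
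\]
with value $1$ if the set is empty. This set contains no zero of $f$, so $\varphi$ is positive. Lemma~\ref{lem:scale} gives $\varphi(\delta_{k+1})\ge2^{-K(k+1)^2}>2\kappa_k$ for large $k$. Thus $z$ lies in some $U^j$, and $\dist(z,\Z^j)=\dist(z,\Z)<\delta_{k+1}$.
\end{proof}

We next specify the tests. Fix a finite set $\C'_k\subset\C_{\theta_k}$ such that every point of $\C_{\theta_k}$ is within $c_k$ of it. A \emph{table} is a map $\tau$ from the lattice $c_k\mathbb Z^D$ to $\C'_k$ that takes one fixed default value outside $[-k,k]^D$. The integer translates of $\chi_1(s)=\chi(s+1)-\chi(s)$ form a partition of unity, and $\chi_1$ vanishes outside $[-1,1]$. Therefore
\[
\widehat\tau(z)=\sum_{e\in c_k\mathbb Z^D}\tau(e)\prod_{l=1}^D\chi_1\Bigl(\frac{z_l-e_l}{c_k}\Bigr)
\]
is a smooth map into $\C_{\theta_k}$. The corresponding \emph{table test} is $(x,\eta)\mapsto\widehat\tau(x+c_k\nabla b(x),\eta)$. Each stage has finitely many table tests, and they do not depend on the payoffs.

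To show that these tests suffice, we need a classical consequence of Hopf's theorem that a self-map of a sphere of degree zero is null-homotopic~\cite[Chapter 5]{Hirsch}.

\begin{lemma}\label{lem:hopf}
Let $\Omega\subseteq\R^D$ be open and connected, with $D\ge2$, and let $\Phi:\Omega\to\R^D$ be continuous with compact zero set. Suppose that $B$ is an open set meeting $\Omega$, or that $B=\emptyset$ and $\Phi$ has degree zero. Then there is a continuous map $\widetilde\Phi$ that equals $\Phi$ outside a compact subset of $\Omega$ and has all its zeros in $B$.
\end{lemma}

\begin{proof}
By smoothing and Sard's theorem, a change on a compact subset leaves finitely many zeros. Choose a closed ball in $\Omega$, contained in $B$ if $B\ne\emptyset$. Composing with a compactly supported diffeomorphism of $\Omega$ moves the zeros into the interior of this ball. Neither change affects the degree. If $B=\emptyset$, the map has degree zero on the boundary sphere, and Hopf's theorem extends it over the ball without zeros.
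\end{proof}

\begin{lemma}\label{lem:block}
Fix a branch $j$, and suppose that either
\begin{itemize}
\item[(a)] $\deg_j=0$ and $B=\emptyset$, or
\item[(b)] $B=\{(v,\eta):\|\Pi(v)-x^*\|<\rho\}$ for some $x^*\in L^j$ and $\rho>0$.
\end{itemize}
For all large $k$ there is a table test of stage $k$ with the following property. For every $\alpha$ with $\|\alpha\|\le1$ and every schedule containing this test in stage $k$, no solution of \eqref{eq:sys} at its level has $z\in U^j\setminus B$.
\end{lemma}

\begin{proof}
Let $\Theta=\{(\varepsilon,\delta,\kappa):0<2\delta<\varepsilon<\varepsilon_0,\ 0<\kappa<1\}$. For $\theta\in\Theta$, put
\[
\eta_\varepsilon=\varepsilon\gamma^0/2,\qquad\Phi_\theta=F-(0,\eta_\varepsilon),\qquad Y_\theta=\{z\in U^j:F(z)\in\inte\C_\theta\}.
\]
The zero set of $\Phi_\theta$ in $U^j$ is the fiber of $\Z^j$ over $\eta_\varepsilon$. It is a compact subset of the open set $Y_\theta$. Call $\theta$ \emph{good} if some component of $Y_\theta$ contains this fiber and, in case (b), meets $B$.

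\emph{Step 1: $\theta_k$ is good for large $k$.} Apply Theorem~\ref{thm:hardt} to the projection of $\{(\theta,z):z\in Y_\theta\}$ to $\Theta$. As the given subsets, take the set where $z\in B$ and the sets where a specified coordinate of $\Phi_\theta(z)$ is positive, zero or negative. Goodness is constant on each piece, so the good parameters form a semi-algebraic set.

Fix $\varepsilon$. The fiber over $\eta_\varepsilon$ has finitely many components. By \eqref{eq:conn}, $\Z^j(\varepsilon)$ is path-connected, and in case (b) it meets $B$. Hence some nonempty compact connected subset of $\Z^j(\varepsilon)$ contains the fiber and, in case (b), meets $B$. This subset lies in $Y_\theta$ for all $\kappa$ and all sufficiently small $\delta$. Let $\delta^*(\varepsilon)$ be the largest number at most $\varepsilon/2$ such that $(\varepsilon,\delta,\kappa)$ is good for all $\delta<\delta^*(\varepsilon)$ and all $\kappa$. This function is positive and semi-algebraic. By Lemma~\ref{lem:scale}, $\delta^*(\varepsilon_k)>\delta_k$ for large $k$.

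\emph{Step 2: one parameter in each piece.} Let $\theta^\circ$ be the base point of a good piece, and let $\Omega$ be a component of $Y_{\theta^\circ}$ as in the definition of goodness. The second block of $\Phi_{\theta^\circ}$ is a translation of $\eta$. By excision and the reduction formula for degrees, $\Phi_{\theta^\circ}$ has degree $\pm\deg_j$ on $\Omega$. Lemma~\ref{lem:hopf} therefore gives a map $\widetilde\Phi$ with no zeros outside $B$.

Choose a compact set $K_0\subset\Omega$ that contains the zeros of $\Phi_{\theta^\circ}$ in $Y_{\theta^\circ}$ and outside which $\widetilde\Phi=\Phi_{\theta^\circ}$. Choose a continuous semi-algebraic function $\psi:\R^D\to[0,1]$ that equals $1$ on $K_0$ and has compact support $K_1\subset\Omega$. Since $\widetilde\Phi$ has no zero on the compact set $K_1\setminus B$, the Weierstrass theorem provides a polynomial map $Q$ with
\begin{equation}\label{eq:Q}
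\|Q-\widetilde\Phi\|_\infty<\|\widetilde\Phi\|_\infty\quad\text{at every point of }K_1\setminus B,
\end{equation}
where $\|\cdot\|_\infty$ is the maximum norm on $\R^D$.

\emph{Step 3: transport over the piece.} For $\theta$ in the same piece, put $Q_\theta=Q\circ h_\theta$ and $\psi_\theta=\psi\circ h_\theta$. The function $\psi_\theta$ has compact support in $Y_\theta$, and we extend it by zero. The map $F$ sends this support into $\inte\C_\theta$. Hence $F-\lambda Q_\theta$ sends it into $\C_\theta$ for all small $\lambda>0$. Let $\lambda_\theta$ be the largest such $\lambda\le1$, and define
\[
T_\theta=(1-\psi_\theta)(0,\eta_\varepsilon)+\psi_\theta(F-\lambda_\theta Q_\theta).
\]
This is a continuous map $\R^D\to\C_\theta$, constant outside a compact set and semi-algebraic jointly in $(\theta,z)$. We claim that
\begin{equation}\label{eq:diff}
F-T_\theta=(1-\psi_\theta)\Phi_\theta+\lambda_\theta\psi_\theta Q_\theta
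\end{equation}
has no zero $z\in\cl U^j\setminus B$.

Suppose first that $\psi_\theta(z)=0$ at such a zero. Then $\Phi_\theta(z)=0$, so $z\in\Z$. The other branches lie in open sets disjoint from $U^j$, so $z\in\Z^j$ and $z\in Y_\theta$. Now $h_\theta(z)$ is a zero of $\Phi_{\theta^\circ}$. It lies in $K_0$, which gives the contradiction $\psi_\theta(z)=1$.

Suppose next that $\psi_\theta(z)>0$, so that $z'=h_\theta(z)\in K_1\setminus B$. Take a coordinate of $\widetilde\Phi(z')$ of largest modulus. By \eqref{eq:Q}, $Q(z')$ has the same nonzero sign in that coordinate. If $z'\in K_0$, then \eqref{eq:diff} equals $\lambda_\theta Q(z')\ne0$. Otherwise $\widetilde\Phi(z')=\Phi_{\theta^\circ}(z')$, and $\Phi_\theta(z)$ also has that sign because $h_\theta$ preserves signs. Again \eqref{eq:diff} is nonzero. This proves the claim.

\emph{Step 4: approximation by a table.} For good $\theta$, let $\mu(\theta)$ be the minimum of $\|F-T_\theta\|$ on $\{z\in\cl U^j\setminus B:\|z\|\le R\}$, with value $1$ if this set is empty. Let $r(\theta)$ be the largest $r\le1$ such that $\|z-z'\|\le r$ implies $\|T_\theta(z)-T_\theta(z')\|\le\mu(\theta)/2$. Both functions are positive. They are semi-algebraic because there are finitely many pieces. By Step~1 and Lemma~\ref{lem:scale},
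\[
\mu(\theta_k),\ r(\theta_k)\ge2^{-Kk^3}\quad\text{for large }k.
\]
Choose a table with $\|\tau(e)-T_{\theta_k}(e)\|\le c_k$ at each lattice point $e\in[-k,k]^D$. Let $\|z\|\le R$ and let $k$ be large. The lattice points contributing to $\widehat\tau(z)$ lie in this cube and within $\sqrt D\,c_k\le r(\theta_k)$ of $z$. Thus $\|\widehat\tau(z)-T_{\theta_k}(z)\|\le\mu(\theta_k)/2+c_k$.

At the level of this test, $c(t)=c_k$ and $T(x,\eta,t)=\widehat\tau(z)$. By \eqref{eq:approx}, a solution with $z\in U^j\setminus B$ would satisfy
\[
\mu(\theta_k)\le\|F(z)-T_{\theta_k}(z)\|\le\mu(\theta_k)/2+O(2^{-k^4/2}),
\]
which is impossible for large $k$.
\end{proof}

Fix $k_0$ so large that, for all $k\ge k_0$, Lemma~\ref{lem:lock} holds and Lemma~\ref{lem:block}(a) holds for every branch of degree zero. This number is independent of the schedule and of $\alpha$.

\subsection{A Smooth Path to a Mertens-Stable Set}

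We first show that every schedule defines a path and that this path selects one branch.

\begin{lemma}\label{lem:path}
Fix a schedule. For almost every $\alpha$ in the unit ball, the solutions of \eqref{eq:sys} connected to $(\gamma^0,\gamma^0/2,1)$ form a $C^\infty$ embedded path $(x(\xi),\eta(\xi),t(\xi))$, $\xi\ge0$, which starts at that point and satisfies $t(\xi)\to0$ and $\eta(\xi)\to0$. The set $L$ of limit points of $x(\xi)$ as $\xi\to\infty$ is nonempty, compact and connected, and $L\subseteq L^j$ for a branch $j$ such that $z(\xi)\in U^j$ for all large $\xi$. If some stage $k\ge k_0$ contains all its table tests, then $\deg_j\ne0$.
\end{lemma}

\begin{proof}
Appendix~\ref{app:reg} shows that, for almost every $\alpha$, the solution set is a smooth one-dimensional manifold whose only boundary point is $(\gamma^0,\gamma^0/2,1)$. It also shows that the solutions with $t\ge t_0$ form a compact set for each $t_0>0$. The component of the boundary point is therefore diffeomorphic to $[0,\infty)$, and $t(\xi)\to0$. The second equation of \eqref{eq:sys} then gives $\eta(\xi)\to0$. The set $L=\bigcap_\xi\cl x([\xi,\infty))$ is a decreasing intersection of nonempty compact connected sets, so it has these properties too.

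Let $t^*$ be the level of the first test of stage $k_0$, and let $\xi^*$ be the last time at which $t(\xi)=t^*$. By Lemma~\ref{lem:lock}, the continuous curve $z(\xi)$, $\xi\ge\xi^*$, lies in the union of the disjoint open sets $U^j$. It therefore stays in one of them. The same lemma gives $\dist(z(\xi),\Z^j)\to0$ and $\|x(\xi)-\Pi(v(\xi))\|\to0$, so $L\subseteq L^j$.

By the intermediate value theorem, this part of the path meets the level of every test of stage at least $k_0$. If one such stage contains all its table tests, Lemma~\ref{lem:block}(a) rules out $\deg_j=0$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a finite $n$-player extensive-form game with perfect recall, and let $\gamma^0\in\inte\Lambda$. Take a schedule in which every stage contains all its table tests. For almost every $\alpha$ in the unit ball, the system \eqref{eq:sys} defines a smooth path that starts from $x=\gamma^0$ at $t=1$ and along which $t\to0$. If $L$ is the set of limit points of $x$ along this path, then $\{\sigma\in\Xi:\gamma(\sigma)\in L\}$ is a Mertens-stable set. In particular, all its elements are normal-form perfect equilibria.
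\end{theorem}

\begin{proof}
Lemma~\ref{lem:path} gives the path and a branch with $L\subseteq L^j$ and $\deg_j\ne0$. Let $x^*\in L^j$ and $\rho>0$. For each large $k$, the path meets the level of the test given by Lemma~\ref{lem:block}(b) at some time $\xi_k$. Since $t$ is bounded away from zero on bounded time intervals, $\xi_k\to\infty$. For large $k$ we thus have $z(\xi_k)\in U^j$, and hence $\|\Pi(v(\xi_k))-x^*\|<\rho$. By \eqref{eq:approx}, $\dist(x^*,L)\le\rho$. As $\rho$ is arbitrary, $L=L^j$. Theorem~\ref{thm:char} completes the proof.
\end{proof}

\begin{corollary}
Fix the game tree and the chance probabilities. For terminal payoffs outside a set of measure zero, the distribution over terminal histories converges along the path of Theorem~\ref{thm:main}. Its limit is the common outcome of all equilibria in a Mertens-stable set.
\end{corollary}

\begin{proof}
For such payoffs there are finitely many Nash equilibrium outcomes~\cite{KW,KM}. The outcome is a continuous function of $x$, so it is constant on the connected set $L$.
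\end{proof}

\section{Two Further Schedules}\label{sec:var}

Lemma~\ref{lem:path} applies to every schedule. We use this freedom first to simplify the equations and then to locate proper equilibria.

\subsection{Constant Trembles and Kohlberg--Mertens Stability}

The \emph{constant tests} of stage $k$ are the constant maps $(0,q)$, where $q$ ranges over a fixed finite subset of $\Delta(\varepsilon_k,\delta_k)$ that comes within $\delta_k$ of every point of this polytope. If only these tests are used, $\eta$ is an explicit function of $t$. The system \eqref{eq:sys} then reduces to $d$ equations in $(x,t)$.

\begin{theorem}\label{thm:km}
Suppose that every stage contains all its constant tests, and let $L$ be the limit set of the path of Lemma~\ref{lem:path}. Then $\gamma^{-1}(L)$ is a connected set of normal-form perfect equilibria that contains a Kohlberg--Mertens stable set.
\end{theorem}

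\begin{proof}
Perfection follows from $L\subseteq L^j$ and Theorem~\ref{thm:char}(i). The set $\gamma^{-1}(L)$ is connected because $L$ is connected and $\gamma$ has convex fibers and a continuous section.

Every neighborhood of $L$ in $\Lambda$ contains a compact semi-algebraic neighborhood $V$. Define the semi-algebraic function
\[
\varphi(\varepsilon)=\max_{\eta\in\Delta(\varepsilon,0)}\ \min_{x\in V}\ \gap(x,\eta).
\]
Let $\eta\in\Delta(\varepsilon_k,0)$. The point $(1-\delta_k/\varepsilon_k)\eta+\delta_k\gamma^0$ belongs to $\Delta(\varepsilon_k,\delta_k)$ and lies within $O(\delta_k)$ of $\eta$. Thus some constant test $(0,q)$ has $\|q-\eta\|=O(\delta_k)$. For large $k$, the path meets its level at a point $(x,\eta')$ with $x\in V$ and $\|\eta'-q\|\le c_k$. Lemma~\ref{lem:lock} gives $\gap(x,\eta')=O(c_k)$. Since the gap is Lipschitz on bounded sets, $\varphi(\varepsilon_k)=O(2^{-k^2})$.

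Lemma~\ref{lem:scale} with $l=1$ now forces $\varphi(\varepsilon_k)=0$ for large $k$. Hence $V$ contains an exact equilibrium of $\Gamma_s(\eta)$ for every sufficiently small tremble. By Theorem~\ref{thm:char}(ii), $\gamma^{-1}(L)$ has property (S).
\end{proof}

\subsection{Ranked Trembles and Proper Equilibria in a Stable Set}

Fix $y\in\A$, a player $i$ and $c\ge0$. Define values $\nu_c$ by backward recursion and losses $\ell_c$ by forward recursion:
\begin{align*}
\nu_c(\varpi)&=g^i(\varpi,y^{-i})+\sum_{I:\varpi_I=\varpi}\nu_c(I),&
\nu_c(I)&=c\ln\sum_{a\in A(I)}e^{\nu_c(\varpi_Ia)/c},\\
\ell_c(\emptyset)&=0,&
\ell_c(\varpi_Ia)&=\ell_c(\varpi_I)+\nu_c(I)-\nu_c(\varpi_Ia).
\end{align*}
For $c=0$, we read $\nu_0(I)=\max_a\nu_0(\varpi_Ia)$. Then $\ell_c\ge0$ and $|\ell_c-\ell_0|=O(c)$. The number $\ell_0(\varpi)$ is the loss against $y^{-i}$ of the best strategy consistent with $\varpi$. We use the following characterization.

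\begin{theorem}[{\cite[Theorem 1]{HCD}, \cite[Theorem 4.2]{Zhang}}]\label{thm:known}
Suppose that $x^*$ is a limit, along a sequence $\varepsilon\to0$, of profiles $y\in\inte\Lambda$ in which $y^i(\varpi)\le\varepsilon y^i(\varpi')$ for all $i$ and all $\varpi,\varpi'\in W^i$ with $\ell_0(\varpi)>\ell_0(\varpi')$. Then $x^*$ is the realization plan of a normal-form proper equilibrium.
\end{theorem}

At stage $k$, take $y=y(x,\eta)$ and define a smoothed rank
\[
\varrho(\varpi)=\sum_{\varpi'\in W^i}\chi\Bigl(\frac{\ell_{c_k}(\varpi)-\ell_{c_k}(\varpi')}{\kappa_k}\Bigr).
\]
Let $\pi^i$ be the realization plan that chooses $a\in A(I)$ with probability proportional to $\varepsilon_k^{\varrho(\varpi_Ia)}$. This adapts the rank weights of Myerson~\cite{Myerson}. The \emph{rank test} of stage $k$ is $p=0$, $q=\delta_k\gamma^0+(\varepsilon_k-\delta_k)\pi$. Unlike the previous tests, it depends on the payoffs.

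\begin{theorem}\label{thm:proper}
Consider the path of Lemma~\ref{lem:path}.

(i) Suppose that every stage contains its rank test and all its table tests. Then every limit point of $x$ taken along the levels of the rank tests is the realization plan of a normal-form proper equilibrium in the Mertens-stable set $\gamma^{-1}(L)$.

(ii) Suppose that some stage $k\ge k_0$ contains all its table tests and that all sufficiently late stages consist of the rank test alone. Then all points of $L$ are realization plans of normal-form proper equilibria in one Mertens-stable set.
\end{theorem}

\begin{proof}
The stability assertions follow from Theorem~\ref{thm:main}, Lemma~\ref{lem:path} and Theorem~\ref{thm:char}(iii). For properness, consider a solution of large stage $k$ at which $T$ is the rank test of stage $k$ or a convex combination of the rank tests of stages $k$ and $k+1$.

We first estimate the rank test of stage $k$. At each information set,
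\[
0\le\min_a\ell_{c_k}(\varpi_Ia)-\ell_{c_k}(\varpi_I)\le c_k\ln|A(I)|.
\]
The rank is a nondecreasing function of $\ell_{c_k}$ with Lipschitz constant $O(1/\kappa_k)$. Hence $0\le\min_a\varrho(\varpi_Ia)-\varrho(\varpi_I)=O(c_k/\kappa_k)$, and $\sum_a\varepsilon_k^{\varrho(\varpi_Ia)}$ is within a constant factor of $\varepsilon_k^{\varrho(\varpi_I)}$. Multiplying along a sequence and using $\varrho(\emptyset)=0$, we find that $\pi^i(\varpi)$ is within a constant factor of $\varepsilon_k^{\varrho(\varpi)}$. Since $\varrho\le|W^i|$, the term $\delta_k\gamma^0$ is negligible, and $q^i(\varpi)$ is within a constant factor of $\varepsilon_k^{1+\varrho(\varpi)}$.

Suppose that $\ell_0(\varpi)>\ell_0(\varpi')+2\kappa_k$. Then $\ell_{c_k}(\varpi)\ge\ell_{c_k}(\varpi')+\kappa_k$, so $\varrho(\varpi)\ge\varrho(\varpi')+1$ and $q^i(\varpi)=O(\varepsilon_k)q^i(\varpi')$. This bound also holds for the test of stage $k+1$, and hence for convex combinations.

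The loss of $x^i$ against $y^{-i}$ equals $\sum_{I,a}x^i(\varpi_Ia)(\nu_0(I)-\nu_0(\varpi_Ia))$. Keeping only the terms along $\varpi$ shows that it is at least $x^i(\varpi)\ell_0(\varpi)$. Lemma~\ref{lem:lock} therefore gives $x^i(\varpi)=O(c_k/\kappa_k)$. We also have $\|\eta-q\|\le c_k$, $q\ge\delta_{k+1}\gamma^0$ and $c_k/\kappa_k=o(\varepsilon_k\delta_{k+1})$. Consequently,
\[
y^i(\varpi)\le x^i(\varpi)+\eta^i(\varpi)=O(\varepsilon_k)\,\eta^i(\varpi')\le\sqrt{\varepsilon_{k+1}}\;y^i(\varpi').
\]

Let $X(\varepsilon,\delta,\kappa)$ be the set of $y\in\Lambda$ such that $y\ge\delta\gamma^0/2$ and $y^i(\varpi)\le\sqrt\varepsilon\,y^i(\varpi')$ whenever $\ell_0(\varpi)>\ell_0(\varpi')+\kappa$. We have shown that $y(x,\eta)\in X(\varepsilon_{k+1},\delta_{k+1},2\kappa_k)$. These sets are compact and decrease to $X(\varepsilon,\delta,0)$ as $\kappa\downarrow0$. Let $\varphi(\varepsilon,\delta)$ be the supremum of those $\kappa\le1$ for which every point of $X(\varepsilon,\delta,\kappa)$ lies within $\varepsilon$ of a point of $X(\varepsilon,\delta,0)$. It is semi-algebraic, and it is positive by compactness.

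By Lemma~\ref{lem:scale}, $\varphi(\varepsilon_{k+1},\delta_{k+1})>2\kappa_k$ for large $k$. Thus $y(x,\eta)$ is within $\varepsilon_{k+1}$ of a point of $X(\varepsilon_{k+1},\delta_{k+1},0)$. Since $\|y-x\|\to0$, Theorem~\ref{thm:known} applies to every limit point considered in (i) and (ii).
\end{proof}

We give no explicit bound on $k_0$. Only the schedule in part (ii) requires knowledge of it.

\section{An Illustrative Example}\label{sec:ex}

We have not carried out numerical experiments. A standard outside-option game shows how the selection differs from that of earlier methods.

\begin{example}
Player 1 chooses $\mathsf O$, $\mathsf T$ or $\mathsf B$. The action $\mathsf O$ ends the game with payoffs $(2,2)$. Otherwise player 2 chooses $\mathsf l$ or $\mathsf r$ without observing which of $\mathsf T,\mathsf B$ was played. The payoffs are $(3,1)$ at $(\mathsf T,\mathsf l)$, $(1,3)$ at $(\mathsf B,\mathsf r)$, and $(0,0)$ elsewhere. The Nash equilibria are the isolated point $(\mathsf T,\mathsf l)$ and the profiles in which $\mathsf O$ is played and $\mathsf l$ has probability at most $2/3$.

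The equilibrium $(\mathsf O,\mathsf r)$ is proper, as one sees from weights $1,\varepsilon,\varepsilon^2$ on $\mathsf O,\mathsf B,\mathsf T$ and $1,\varepsilon$ on $\mathsf r,\mathsf l$. Neither perfection nor properness therefore excludes the outcome $\mathsf O$.

The barrier system of~\cite{HCDW} can select this outcome. In that system take $\alpha=0$, $\eta^0=\gamma^0/3$, $\gamma^0(\mathsf T)\le\gamma^0(\mathsf B)$ and $\gamma^0(\mathsf l)<1/4$. At each solution $\gamma$, the ratio $\gamma(a)/\gamma^0(a)$ is nondecreasing in the payoff of $a$ for each player. If $\gamma(\mathsf l)\le1/4$, then $\mathsf B$ earns at least as much as $\mathsf T$, so $\gamma(\mathsf T)\le\gamma(\mathsf B)$. Then $\mathsf r$ earns more than $\mathsf l$, so $\gamma(\mathsf l)\le\gamma^0(\mathsf l)<1/4$. The solutions connected to the starting point thus keep $\gamma(\mathsf l)<1/4$ and can lead only to the outcome $\mathsf O$.

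Now take a small tremble with $\eta(\mathsf T)>3\eta(\mathsf B)$. Since $\mathsf B$ is strictly dominated, it receives only its tremble probability in equilibrium. Hence $\mathsf l$ is the only best response, and $(\mathsf T,\mathsf l)$ is the only equilibrium of $\Gamma_s(\eta)$. Every set with property (S) must contain this isolated point. Since $L$ is connected, the paths of Theorems~\ref{thm:main} and~\ref{thm:km} converge to $(\mathsf T,\mathsf l)$ from every positive starting plan.
\end{example}

\section{Conclusion}\label{sec:con}

For every finite extensive-form game with perfect recall, a smooth logarithmic-barrier path in the sequence form can select a Mertens-stable set. The path starts from any positive realization plan, exists for almost every regularizing vector, and solves a system with linearly many unknowns. Further tests locate proper equilibria in the selected set, while constant trembles alone give a limit set containing a Kohlberg--Mertens stable set. These are convergence results. The schedules enumerate very large families of perturbations, and we provide neither a useful bound on path length nor a stopping rule. It remains open whether choosing tests adaptively can make the method practical for games of moderate size.

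\appendix
\section{Essentiality of a Branch of Nonzero Degree}\label{app:ess}

We complete the proof of Theorem~\ref{thm:char}(iii). Fix $\varepsilon<\varepsilon_0$ and $\zeta_0\in\inte P_\varepsilon$, and let $M=\sum_i|S^i|$. On the open set
\[
U'=\{(v,\zeta):\zeta\in\inte P_\varepsilon,\ (v,\gamma(\zeta))\in U^j\}\subseteq\A\times\R^M,
\]
define $f'(v,\zeta)=f(v,\gamma(\zeta))$. Let $\Z'$ be its zero set, $E'$ the closure of $\Z'$, and $\partial E'$ the part of $E'$ over $\partial P_\varepsilon$. Then $(E',\partial E')$ is a compact semi-algebraic pair. Because $\Z^j$ is closed in $\Z$, we have $E'\setminus\partial E'=\Z'$.

Write $\pr$ for projection onto $\zeta$. Let $o$ generate $H^M(\R^M,\R^M\setminus\{\zeta_0\})$; its restriction generates $H^M(P_\varepsilon,\partial P_\varepsilon)$. Suppose that $\pr^*o=0$ in $H^M(E_\varepsilon,\partial E_\varepsilon)$. The continuous map $(v,\zeta)\mapsto(\zeta,\sigma(\Pi(v)))$ sends $(E',\partial E')$ into $(E_\varepsilon,\partial E_\varepsilon)$ and commutes with $\pr$. Hence $\pr^*o=0$ in $H^M(E',\partial E')$.

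The cohomology of a compact semi-algebraic pair is the direct limit of that of its open neighborhoods~\cite[Chapter 6]{Spanier}. Thus $\pr^*o=0$ in $H^M(V,V_1)$ for an open pair $(V,V_1)\supseteq(E',\partial E')$ with $V_1\cap\pr^{-1}(\zeta_0)=\emptyset$. Put $V'=V\cap U'$ and $X=E'\setminus V_1$. The set $X$ is a compact subset of $\Z'$ containing its fiber over $\zeta_0$, and
\[
V'\setminus X=(V'\setminus\Z')\cup(V'\cap V_1).
\]
Let $o'$ generate $H^d(\A_0,\A_0\setminus\{0\})$, with both generators chosen integral. The cup product of $f'^*o'\in H^d(V',V'\setminus\Z')$ and $\pr^*o\in H^M(V',V'\cap V_1)$ vanishes in $H^{d+M}(V',V'\setminus X)$, since its second factor does. This product equals $(f',\pr)^*(o'\times o)$. Its value on the orientation class around $X$ is the degree of $(f',\pr)$ at $(0,\zeta_0)$, which is $\pm\deg_j$ by excision and reduction. This contradicts $\deg_j\ne0$.

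\section{Compactness and Regularity}\label{app:reg}

Fix $t_0>0$. On the solutions of \eqref{eq:sys} with $t\ge t_0$, the second equation bounds $\eta$, and $c(t)$ is bounded away from zero. The first equation then bounds $\nabla b(x)$. Since
\[
\langle\nabla b(x),x-\gamma^0\rangle=\sum_{i,\varpi}\frac{(x^i(\varpi)-\gamma^{0i}(\varpi))^2}{x^i(\varpi)},
\]
$x$ stays in a compact subset of $\inte\Lambda$. These solutions therefore form a compact set.

At $t=1$, the system reads $\nabla b(x)=0$ and $\eta=\gamma^0/2$. The Hessian of $b$ is positive definite and $\nabla b(\gamma^0)=0$. So the only solution is $(\gamma^0,\gamma^0/2)$, and the Jacobian in $(x,\eta)$ is nonsingular there. For $0<t<1$, the derivative of \eqref{eq:sys} with respect to $\alpha$ is $\beta(t)$ times the identity, with $\beta(t)>0$. By the parametric transversality theorem~\cite[Chapter 3]{Hirsch}, zero is a regular value for almost every $\alpha$. For such $\alpha$, the solution set is a $C^\infty$ one-dimensional manifold whose boundary is the single solution at $t=1$.

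\end{document}
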